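\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ev}{\mathcal{E}_v}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Feedback Edge Selection in Bilinear Dynamical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the defense of a bilinear network whose edges are disturbed by independent white noises. Only $\ell$ edges can be protected at a time, but the choice may be revised once per unit time from the observed state. We consider networks of bounded degree and bounded weights in which the nominal dynamics, and some moment of order $s\in(0,2)$ of the unprotected dynamics, decay exponentially. Their $\mathcal H_2$-norm may be infinite. We show that, once $\ell$ exceeds a constant, protecting a neighborhood of random radius around the largest states keeps the steady-state variance finite and within a constant factor of the best causal policy with the same budget. Both constants depend only on the degree, weight and decay bounds, and not on the size of the network. For periodic lattices of this kind with $n$ nodes, all disturbed, the optimal cost is $n(n/\ell)^{2/s^*-1+o(1)}$ as $\ell$ and $n/\ell$ grow, where $s^*$ is the order, capped at two, at which moments stop decaying. By contrast, on an undirected lattice whose second moment grows exponentially, every fixed selection with finite cost protects a positive fraction of all edges. We illustrate the results with cooperative networks and the ring graph.
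\end{abstract}

\section{Introduction}

A large interconnected system can rarely afford to harden all of its links. When an adversary or a fault makes the strengths of the links fluctuate, the disturbance multiplies the state, and the network becomes bilinear. The designer then needs to know how many links must be protected, which ones, and what performance a given budget buys.

For linear networks, the $\mathcal H_2$-norm is a standard measure of vulnerability, and its scaling with the size of a lattice is well understood \cite{bamieh}. It extends to bilinear systems, where its square is the steady-state variance under white noise \cite{zhang,damm}. Lattices with multiplicative noise are studied in \cite{allegra}. De Oliveira, Siami and Sontag \cite{source} posed the problem of protecting a fixed set of $\ell$ edges so as to minimize this norm. They proved that its square is supermodular when it is finite, and proposed greedy and relaxation methods. Approximation algorithms for the related static problem of lowering a spectral radius appear in \cite{saha}.

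The starting point of this paper is an observation in \cite{source}. When the noise in a scalar bilinear system is strong enough to make the $\mathcal H_2$-norm infinite, the simulated state does not diverge. It stays small most of the time and shows occasional high peaks. In a network, a fixed defense must guard every place where a peak might form. A defense that watches the state needs to guard only the places where one is forming.

Serving the largest state first is an established idea. It underlies scheduling protocols for networked control \cite{walsh,mamduhi}, including plants with multiplicative noise \cite{fridman}, and sparse feedback for multiagent systems \cite{bongini}. Occasional interventions were used to suppress extreme events in coupled oscillators in \cite{cavalcante}. The result closest in form to ours is in \cite{drakopoulos}, where a dynamic policy for curing an epidemic on a fully infected graph is shown to be optimal within a constant factor, for budgets exceeding multiples of the CutWidth and of $\log n$. Our defender is weaker than the controllers in these works. It cannot push a state toward zero, and can only remove a zero-mean noise. We know of no earlier optimality guarantee for this problem.

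Our main result, Theorem~\ref{thm:main}, concerns networks with bounded degrees and weights, of any topology, directed or not, and with weights of any sign. It assumes exponential decay of the nominal dynamics and of one moment of the unprotected dynamics, whose order may be arbitrarily small. For every budget above a constant, a simple rule then has finite cost and is optimal within a constant factor among all causal policies that revise their choice once per unit time. Given the degree, weight and decay bounds, neither constant depends on the number of nodes.

Theorem~\ref{thm:lattice} treats periodic lattices with stable nominal dynamics and all nodes disturbed. It gives the exact exponent of the trade-off between budget and cost. It also shows that, apart from a borderline case, the moment assumption is necessary for a polynomial trade-off. Finally, it separates feedback from fixed protection: there are networks, including damped rings with the Gaussian edge noise of \cite{source}, for which a bounded number of movable edges suffices while a fixed selection needs order $n$.

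The fractional-moment estimates that we use follow work on directed polymers \cite{comets,lacoin}, and the random radius is a version of the shifting technique \cite{baker}. The main new step is a comparison with an arbitrary competing policy, which requires no knowledge of the optimal one.

Section~\ref{sec:prelim} introduces the model and a locality property of its Volterra series. Section~\ref{sec:measure} defines the cost and the moment assumption. Section~\ref{sec:strategy} presents the selection rule and the upper and lower bounds. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusions} lists open questions. The Appendix proves the main theorem.

\section{Preliminary Definitions}\label{sec:prelim}

\subsection{Notations and Assumptions}

For $y\in\mathbb R^n$ and $0<s\le2$, let $|y|_s=(\sum_i|y_i|^s)^{1/s}$ and $|y|=|y|_2$. The vector $y_H$ agrees with $y$ on the set $H$ and is zero elsewhere. We write $\tau_h(y)$ for the Euclidean norm of $y$ after its $h$ entries of largest modulus are deleted. With $\alpha=1/s-1/2$,
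\begin{equation}\label{eq:sparse}
|y_H|_s\le|H|^\alpha|y|,\qquad \tau_h(y)\le h^{-\alpha}|y|_s,\qquad \tau_{h+h'}(y+y')\le\tau_h(y)+\tau_{h'}(y').
\end{equation}
The first inequality is H\"older's. The second is Stechkin's, and holds because every remaining entry is at most $h^{-1/s}|y|_s$ in modulus. The third follows by deleting both sets of entries.

For a random vector, put $\|y\|_s=(\E|y|_s^2)^{1/2}$. By Minkowski's inequality, $\|\cdot\|_s^{\kappa}$ is subadditive for $\kappa=\min(1,s)$. We denote unit vectors by $e_i$ and set $E_{ij}=e_ie_j^\top$.

The positive constants $C$ and $c$ may change from line to line. They depend only on the parameters $\Delta,a$ of Definition~\ref{def:net} and, where it is in force, on those of Assumption~\ref{as:moment}. For periodic networks they may depend on the lattice. They never depend on $n$ or $\ell$. Constants $C_s$ depend on $s$ alone.

\subsection{Bilinear Networks with Movable Protection}

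\begin{definition}[Bounded Network]\label{def:net}
A \emph{$(\Delta,a)$-network} consists of an undirected graph on $n$ nodes with degrees at most $\Delta$, a drift matrix $N_0$, a set $\Ev$ of vulnerable edges with matrices $N_k$, and a set of $b\ge1$ attacked nodes. Off-diagonal entries of $N_0$ vanish between nonadjacent nodes. Each $k\in\Ev$ has one endpoint or two adjacent endpoints, and $N_k$ vanishes outside the principal submatrix that they index. At most $\Delta$ vulnerable edges meet any node, and all matrix entries are at most $a$ in modulus.
\end{definition}

The matrices need not be symmetric. Both $N_k=\sigma E_{ij}$ and $N_k=\sigma(E_{ij}+E_{ji})$ are allowed. The ball $\Ball(i,q)$ of radius $q$ around node $i$ has at most $D^q$ nodes, where $D=\Delta+1$. An edge lies \emph{in} a set of nodes if all its endpoints do.

If $F(t)\subseteq\Ev$ is the protected set, the state obeys the It\^o equation
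\begin{equation}\label{eq:sde}
dx=N_0x\,dt+\sum_{k\notin F(t)}N_kx(t^-)\,dW_k+B\,dv,\qquad x(0)=0.
\end{equation}
The columns of $B$ are the unit vectors of the attacked nodes, and $v$ is a standard Brownian motion. Each $W_k$ is a L\'evy process with mean zero and variance $t$, and all the noises are independent. Brownian $W_k$ give the model of \cite{source}.

\begin{definition}[Protection Policy]
A \emph{policy with budget $\ell$} chooses, at each integer time $j$, a set of at most $\ell$ edges to protect during $(j,j+1]$. It may use the whole past of the noises and independent randomness. It is \emph{open-loop} if $F(t)$ is deterministic, and \emph{static} if $F(t)$ is also constant.
\end{definition}

Any other fixed revision period reduces to this one by rescaling time. For a fixed set $F$, let $\Phi_t^F$ be the random transition matrix of \eqref{eq:sde} with $v=0$. Then $\Phi_t:=\Phi_t^\emptyset$ describes the unprotected network, and $\Phi_t^{\Ev}=e^{tN_0}=\E\Phi_t$ the nominal one.

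\subsection{The Volterra Series and Locality}

Consider \eqref{eq:sde} under any policy, from a square-integrable initial state that is independent of the future noise. We expand in all the matrices, including $N_0$. Put $x^{(0)}(t)=x(0)+Bv(t)$ and
\begin{equation}\label{eq:volterra}
x^{(q+1)}(t)=\int_0^tN_0x^{(q)}(t')\,dt'+\sum_k\int_0^t\one_{\{k\notin F(t')\}}N_kx^{(q)}(t'^-)\,dW_k(t').
\end{equation}

\begin{lemma}\label{lem:local}
We have $x=\sum_{q\ge0}x^{(q)}$. For every $\theta>0$ there is $\gamma=\gamma(\theta,\Delta,a)$ such that
\begin{equation}\label{eq:term}
\|x^{(q)}(t)\|_2\le e^{\gamma t-\theta q}\big(\|x(0)\|_2^2+b\big)^{1/2},
\end{equation}
where $b$ may be omitted if $v=0$. The term $x^{(q)}$ vanishes at distance greater than $q$ from the support of $x^{(0)}$. Its $i$-th entry depends only on the initial state, the noises and the protected edges in $\Ball(i,q)$.
\end{lemma}

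\begin{proof}
We have $\|N_0\|\le aD$ and $\sum_kN_k^\top N_k\preceq4a^2\Delta I$. The bound \eqref{eq:term} holds for $q=0$ if $\gamma\ge1/2$. By the It\^o isometry, it passes from $q$ to $q+1$ if $aD/\gamma+a\sqrt{2\Delta/\gamma}\le e^{-\theta}$. The series therefore converges, and its sum solves \eqref{eq:sde}. The last two claims follow by induction, because $x_i^{(q+1)}$ involves only the edges at $i$ and the entries of $x^{(q)}$ in $\Ball(i,1)$.
\end{proof}

For two state-dependent policies, we use the last claim in the following form. With the same initial state and noises, their terms $x_i^{(q)}$ agree almost surely until the policies first differ on an edge in $\Ball(i,q)$. This follows from the same induction, with the integrals stopped at that time.

\section{$\mathcal H_2$-Based Performance Measure and Fractional Moments}\label{sec:measure}

\subsection{The Cost of a Policy}

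We define the cost of a policy $\pi$, and the optimal cost, by
\[
\rho(\pi)=\limsup_{t\to\infty}\E|x(t)|^2,\qquad \rho_\ell^*=\inf\{\rho(\pi):\pi\text{ has budget }\ell\}.
\]
For a static policy, $\rho(\pi)=\int_0^\infty\E\|\Phi_t^FB\|_{\rm F}^2\,dt$ is the squared $\mathcal H_2$-norm $\rho_\Sigma(\Ev\setminus F)$ of \cite{source}, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. In the variation of constants formula for \eqref{eq:sde}, the integrals against $v$ and against the $W_k$ are orthogonal. Hence every policy satisfies
\begin{equation}\label{eq:floor}
\rho(\pi)\ge\int_0^1\|e^{tN_0}B\|_{\rm F}^2\,dt\ge cb.
\end{equation}

\subsection{Fractional-Moment Stability}

The next assumption takes the place of mean-square stability.

\begin{assumption}\label{as:moment}
There are $s\in(0,2)$ and $K,\mu>0$ such that, for all $y\in\mathbb R^n$ and all integers $t\ge0$,
\[
\big(\E|\Phi_ty|_s^s\big)^{1/s}\le Ke^{-\mu t}|y|_s,\qquad |e^{tN_0}y|_s\le Ke^{-\mu t}|y|_s,\qquad |e^{tN_0}y|\le Ke^{-\mu t}|y|.
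\]
\end{assumption}

Our results are informative when $s,K,\mu$ are common to networks of growing size. Consider $n$ uncoupled copies of the scalar example of \cite{source}, with Brownian noises:
\begin{equation}\label{eq:scalar}
dx_i=-\mu x_i\,dt+\sigma x_i\,dW_i+dv_i.
\end{equation}
Here $\E|\Phi_t(i,i)|^s=\exp\{t(-\mu s+\sigma^2s(s-1)/2)\}$. The $\mathcal H_2$-norm is infinite when $\sigma^2\ge2\mu$. Assumption~\ref{as:moment}, however, holds with $s=K=1$ for every $\sigma$ and $n$.

\subsection{Periodic Networks}

On lattices, the assumption can be read from a growth rate. A \emph{lattice} is an infinite $(\Delta,a)$-network on $\mathbb Z^d\times\{1,\dots,n_0\}$ whose graph, matrices and noise laws are invariant under translations of $\mathbb Z^d$. Lemma~\ref{lem:local} applies to it with $v=0$ and square-summable states. We call it \emph{nominally stable} if $\|e^{tN_0}\|$ decays exponentially. Wrapping it on a torus of large side $M$ gives a \emph{periodic network} with $n=n_0M^d$ nodes, for which we always take $B=I$. Its balls of radius $q\ge1$ have at most $Cq^d$ nodes.

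Let $\mathcal C=\{0\}\times\{1,\dots,n_0\}$. On the infinite lattice, for integer $T$ and $0<s\le2$, define
\[
Y_T=\Big(\sum_{j\in\mathcal C}|\Phi_Te_j|^2\Big)^{1/2},\qquad \Lambda(s)=\lim_{T\to\infty}\frac1T\log\E Y_T^s,\qquad \lambda=\lim_{s\downarrow0}\frac{\Lambda(s)}s.
\]
These are the lattice analogues of the moment Lyapunov exponent and the sample growth rate \cite{arnold}. If $\lambda<0$, we put
\[
s^*=\sup\{s\in(0,2]:\Lambda(s)<0\},
\]
which corresponds to Kesten's tail index \cite{kesten}, capped at two. Outside the Appendix, $\gamma$ is the constant of Lemma~\ref{lem:local} for $\theta=1$.

\begin{lemma}\label{lem:exponent}
The limit $\Lambda(s)$ exists and is finite, $\Lambda$ is convex, and $\Lambda(s)/s$ is nondecreasing. For $s\le1$ and $T\ge1$,
\begin{equation}\label{eq:finite}
e^{\Lambda(s)T}\le CT^{2d}\sup_{i,j}\E|\Phi_T(i,j)|^s+C\sum_{r>T^2}r^de^{s(\gamma T-r)},
\end{equation}
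with $C$ independent of $s$. If the lattice is nominally stable and $\Lambda(s)<0$ for some $s<2$, then all sufficiently large tori satisfy Assumption~\ref{as:moment} with this $s$ and common $K,\mu$.
\end{lemma}

\begin{proof}
The functional $[X]=(\E|X|^s)^{1/\max(1,s)}$ is subadditive, and it is multiplicative on independent variables. Put
\[
S(T)=\sum_{j\in\mathcal C}\sum_i[\Phi_T(i,j)].
\]
By periodicity, $S(T)$ bounds every row sum and every column sum of the matrix with entries $[\Phi_T(i,j)]$. Independence of increments then gives $S(T+T')\le S(T)S(T')$. So $T^{-1}\log S(T)$ converges to its infimum.

By Lemma~\ref{lem:local}, an entry of $\Phi_T$ between nodes at distance $r$ has $L^2$ norm at most $2e^{\gamma T-r}$. Therefore
\[
[Y_T]\le S(T)\le CT^{2d}\sup_{i,j}[\Phi_T(i,j)]+C\sum_{r>T^2}r^de^{\kappa(\gamma T-r)},
\]
and the supremum is at most $[Y_T]$. Since $\E Y_T\ge e^{-\|N_0\|T}$ and $\E Y_T^2\le Ce^{2\gamma T}$, H\"older's inequality shows that $[Y_T]$ decays at most exponentially. The last sum is thus negligible, and
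\[
\Lambda(s)=\max(1,s)\inf_TT^{-1}\log S(T)
\]
is finite. This gives \eqref{eq:finite}. Convexity and monotonicity follow from H\"older's inequality.

If $\Lambda(s)<0$, choose $T$ with $S(T)\le1/4$. Any fixed number of Volterra terms have the same law on the lattice and on large tori, and \eqref{eq:term} bounds the other terms uniformly. Hence the corresponding sum on every large torus is at most $1/2$. By submultiplicativity these sums decay exponentially in time, uniformly in $M$. Subadditivity for $s\le1$, and the Schur test for $s>1$, give $\E|\Phi_ty|_s^s\le S(t)^{\max(1,s)}|y|_s^s$. This proves the first inequality of Assumption~\ref{as:moment}. The other two follow by applying the same argument to the noise-free lattice, with exponents $s$ and $2$.
\end{proof}

\section{Optimal Strategy}\label{sec:strategy}

\subsection{Largest-State Edge Selection}

Computing $\rho_\ell^*$ is a stochastic control problem in $n$ dimensions, in which every set of at most $\ell$ edges is an action. Algorithm~\ref{alg} avoids it. The rule has three integer parameters $T_0,R,J$, and otherwise uses only the graph and the current state. For fixed $\Delta$, each update takes $O(n)$ operations. At most $\Delta hD^r\le\ell$ edges are protected at any time.

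\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{the graph, $\Ev$, the budget $\ell$, and parameters $T_0,R,J$}
$h\leftarrow\lfloor\ell/(\Delta D^{2R+J})\rfloor$\\
\For{$j=0,1,2,\dots$}{
$H\leftarrow$ the $\min(h,n)$ nodes with the largest $|x_i(jT_0)|$\\
draw $r$ uniformly from $\{2R+1,\dots,2R+J\}$\\
during $(jT_0,(j+1)T_0]$, protect the edges whose endpoints all lie within distance $r$ of $H$
}
\caption{The largest-state policy $\pi_\ell$.}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are $T_0,R,J,\ell_0$ and $C$, depending only on $\Delta,a,s,K,\mu$, with the following property. For every $(\Delta,a)$-network that satisfies Assumption~\ref{as:moment}, and every $\ell\ge\ell_0$,
\begin{equation}\label{eq:main}
\rho(\pi_\ell)\le C\rho_\ell^*\qquad\text{and}\qquad\rho(\pi_\ell)\le Cb\,(1+b/\ell)^{2/s-1}.
\end{equation}
More generally, $\rho(\pi_\ell)\le C(\ell'/\ell)^{2/s-1}\rho_{\ell'}^*$ for every $\ell'\ge\ell$.
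\end{theorem}

The proof is given in the Appendix, and rests on two ideas. First, the part of the state on $H$ follows the nominal dynamics and decays. The rest is spread over many nodes with nearly independent noises, so its $s$-th power sum concentrates around a mean that decays. A partially protected region may behave worse than either extreme, but the random radius makes it unlikely that much of the state lies in one.

Second, we drive any competing policy with the same noises. The difference between the two states is then forced only through the edges that one of the policies protects. Such a sparse forcing is small in $|\cdot|_s$, and the first idea shows that the difference stays small. Hence our state, outside its largest entries, has no more energy than a constant times that of the competitor.

\subsection{A Lower Bound for the Optimal Cost}

The next lemma holds for every $(\Delta,a)$-network. It says that, up to a constant factor, a policy can at best remove the largest entries of the unprotected state.

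\begin{lemma}\label{lem:lower}
Let $z$ solve \eqref{eq:sde} with no protection, and let $\pi$ have budget $\ell$. For $t>0$, put $T=\lceil t\rceil$ and $m=2\ell T\max_i|\Ball(i,\lceil\gamma T\rceil)|$. Then
\[
\E\,\tau_{2m}(z(t))^2\le C\rho(\pi).
\]
If $\pi$ is open-loop, then $\sum_{i\notin U}\E z_i(t)^2\le C\rho(\pi)$ for some deterministic set $U$ of at most $m$ nodes.
\end{lemma}

\begin{proof}
Assume $\rho(\pi)<\infty$, and choose an integer $t_0$ from which on $\E|x|^2\le2\rho(\pi)$. Let $\hat x$ be the state reached at time $t_0+t$ from $x(t_0)$, with the same noises but no protection. Let $U$ contain the nodes within distance $\lceil\gamma T\rceil$ of an endpoint of an edge protected during $(t_0,t_0+T]$. Then $|U|\le m$.

Expand $\hat x$ and $x(t_0+t)$ from time $t_0$. Outside $U$, their terms of order at most $\lceil\gamma T\rceil$ agree. By \eqref{eq:term} and \eqref{eq:floor}, both remainders have $\|\cdot\|_2^2\le C\rho(\pi)$. Hence
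\[
\E\,\tau_m(\hat x)^2\le\E|\hat x_{U^c}|^2\le C\rho(\pi).
\]
Write $\hat x=\Phi x(t_0)+\hat z$, where $\Phi$ is the unprotected transition matrix over this interval and $\hat z$ has the law of $z(t)$. Reversing the sign of the increments of $v$ after $t_0$ shows that $\check x=\Phi x(t_0)-\hat z$ has the law of $\hat x$. Both claims now follow from $2\hat z=\hat x-\check x$, using \eqref{eq:sparse} for the first.
\end{proof}

\subsection{The Optimal Cost of Periodic Networks}

\begin{theorem}\label{thm:lattice}
Consider the periodic networks of a nominally stable lattice, with budgets $\ell\ge1$.
\begin{enumerate}
\item[(i)] If $\lambda<0$, then Theorem~\ref{thm:main} applies to all large tori with common constants, and
\[
\rho_\ell^*=n\,(n/\ell)^{2/s^*-1+o(1)}\qquad\text{as }\ell\to\infty\text{ and }n/\ell\to\infty.
\]
\item[(ii)] If $\lambda>0$, then $\rho_\ell^*\ge n\exp((n/\ell)^c)$ whenever $n/\ell$ is large enough.
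\item[(iii)] If $\Lambda(2)>0$ and $n/\ell$ is large enough, every open-loop policy costs at least $n\exp((n/\ell)^c)$. If in addition $N_0$ and all $N_k$ are symmetric, every static policy has infinite cost.
\end{enumerate}
\end{theorem}

For \eqref{eq:scalar} with $\sigma^2>2\mu$, we have $s^*=1+2\mu/\sigma^2$. The exponent in (i) is then $(\sigma^2-2\mu)/(\sigma^2+2\mu)$.

\begin{proof}
We first relate the unprotected state $z$ on the torus to $\Phi_T$. Its covariance satisfies
\[
\dot P=N_0P+PN_0^\top+\sum_kN_kPN_k^\top+I.
\]
Since $\sum_kN_kN_k^\top\preceq CI$, we have $\|P(t)\|\le Ct$ for $t\le1$. By \eqref{eq:sde}, this gives $\E(y^\top(z(t)-v(t)))^2\le Ct^2|y|^2$ for every fixed $y$. Fix $t_1\in(0,1]$ so small that $|y^\top(z(t_1)-v(t_1))|>\sqrt{t_1}|y|/4$ has probability at most $0.1$.

Now $z_i(T+t_1)=y^\top z(t_1)+z'$, where $y^\top$ has the law of row $i$ of $\Phi_T$, and $(y,z')$ is independent of the noise up to $t_1$. A Gaussian variable lies in a given interval of length one standard deviation with probability at most $0.4$. Therefore
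\begin{equation}\label{eq:anti}
\Prob\big(|z_i(T+t_1)|\ge\sqrt{t_1}|y|/4\ \big|\ y,z'\big)\ge1/2.
\end{equation}

Let $T$ be large and $M\ge T^3$. Let $\Psi_T$ be the sum of the Volterra terms of $\Phi_T$ of order at most $T^2$. Each column of $\Phi_T-\Psi_T$ has $\|\cdot\|_2\le e^{\gamma T-T^2}$, on the lattice and on the torus. The columns of $\Psi_T$ indexed by $\mathcal C$ are supported on at most $CT^{2d}$ fixed positions, and their entries have the same laws in both settings.

Fix $w\ge1$. A union bound over these positions, Chebyshev's inequality for the two remainders, and \eqref{eq:anti} give a node $i$ with
\[
\Prob\big(|z_i(T+t_1)|\ge wT^{-C}\big)\ge T^{-C}\Prob(Y_T\ge w)-e^{-T^2}.
\]
The same holds at all $n/n_0$ translates of $i$. For any level $w'>0$ we have $\tau_{2m}(z)^2\ge w'^2(\#\{i:|z_i|\ge w'\}-2m)$. Lemma~\ref{lem:lower}, in which $m\le C\ell T^{d+1}$, thus yields
\begin{equation}\label{eq:master}
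\rho_\ell^*\ge nw^2T^{-C}\Big(\Prob(Y_T\ge w)-T^C\big(e^{-T^2}+\ell/n\big)\Big).
\end{equation}

\emph{Part (i).} The first claim and the upper bound follow from Lemma~\ref{lem:exponent} and Theorem~\ref{thm:main}, on letting $s\uparrow s^*$. If $s^*=2$, the lower bound is \eqref{eq:floor}. Otherwise take $s\in(s^*,2)$ at which $\Lambda$ is differentiable. Then $\Lambda(s)\ge0$, and $g=\Lambda'(s)>0$ by convexity.

We use the tilting argument of the G\"artner--Ellis theorem \cite{dembo}. Let $0<\varepsilon<g$. The part of $\E Y_T^s$ that comes from $Y_T\notin[e^{(g-\varepsilon)T},e^{(g+\varepsilon)T}]$ is at most
\[
e^{-\delta(g+\varepsilon)T}\E Y_T^{s+\delta}+e^{\delta(g-\varepsilon)T}\E Y_T^{s-\delta}.
\]
For small $\delta>0$, this is $o(\E Y_T^s)$. Hence $\Prob(Y_T\ge e^{(g-\varepsilon)T})\ge e^{-s(g+2\varepsilon)T}$ for large $T$. Take $w=e^{(g-\varepsilon)T}$ and $T=\lfloor\log(n/\ell)/(s(g+3\varepsilon))\rfloor$. Then $M\ge T^3$ eventually, and \eqref{eq:master} gives
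\[
\liminf\frac{\log(\rho_\ell^*/n)}{\log(n/\ell)}\ge\frac{2(g-\varepsilon)-s(g+2\varepsilon)}{s(g+3\varepsilon)}.
\]
Let $\varepsilon\downarrow0$, and then let $s\downarrow s^*$ through points of differentiability.

\emph{Part (ii).} Put $s=(4d+2)\log T/(\lambda T)$. The last sum in \eqref{eq:finite} tends to zero, while $e^{\Lambda(s)T}\ge e^{\lambda sT}=T^{4d+2}$. For large $T$ we obtain $\E Y_T^s\ge2T^{2d+1}=2e^{s\lambda T/2}$. Also $\E Y_T^{2s}\le(\E Y_T^2)^s\le T^C$. The Paley--Zygmund inequality gives $\Prob(Y_T\ge e^{\lambda T/2})\ge T^{-C}$. Apply \eqref{eq:master} with $T=\lfloor(n/\ell)^{2c}\rfloor$ and $c$ small.

\emph{Part (iii).} For large $T$, some entry satisfies $\E\Psi_T(i,j)^2\ge e^{\Lambda(2)T/2}$. By the remainder bound and \eqref{eq:anti}, $\E z_i(T+t_1)^2\ge ce^{\Lambda(2)T/2}$ at all translates of $i$. Take $T=\lfloor(n/\ell)^{2c}\rfloor$ with $c$ small. The set $U$ of Lemma~\ref{lem:lower} then contains at most half of these translates, which proves the open-loop bound.

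For the last claim, fix one large $T$. If $n/\ell$ is large, a static set $F$ has no edge in $\Ball(i',T^2)$ for some translate $(i',j')$ of $(i,j)$. Lemma~\ref{lem:local} gives $\E\Phi_T^F(i',j')^2>1$. This number is an entry of $\E[\Phi_T^F\otimes\Phi_T^F]=e^{TG}$, where
\[
G=N_0\otimes I+I\otimes N_0+\sum_{k\notin F}N_k\otimes N_k.
\]
The matrix $G$ is symmetric, so it has a positive eigenvalue. Thus $\E\|\Phi_t^F\|_{\rm F}^2\ge\|e^{tG}\|\ge1$ for all $t$, and the cost is infinite.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Cooperative Networks}

Call a network \emph{cooperative} if the $N_k$, $k\in\Ev$, are entrywise nonnegative and every $\Phi_t^F$ is almost surely so. This holds when $N_0$ has nonnegative off-diagonal entries and the disturbances do not reverse the sign of a link. Brownian noise on self-loops is one such disturbance. Another is a link of nominal weight $w>0$ that transmits in Poisson bursts of size $\sigma^2/w$ and rate $w^2/\sigma^2$. Its second moments are those of Gaussian edge noise of intensity $\sigma$.

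Let $\bar y$ be the entrywise modulus of $y$. In a cooperative network, $\E|\Phi_ty|_1\le|e^{tN_0}\bar y|_1$. Assumption~\ref{as:moment} with $s=1$ therefore concerns the nominal network alone. It holds with $K=1$ whenever $N_0=-L-\mu I$, where $L$ is the Laplacian of an undirected graph. So Theorem~\ref{thm:main} applies to these networks at every noise intensity, with constants that depend on the intensity through $a$.

For stability alone, fast revision gives an explicit budget on any graph.

\begin{proposition}\label{prop:coop}
Let a cooperative network satisfy $\one^\top N_0\le-\mu\one^\top$ and $\sum_k\one^\top N_k\le\nu\one^\top$, with $\mu>0$, and let $\ell>\nu^2/(8\mu)$. If the revision period $\delta$ is small enough, depending on the network, then protecting the $\ell$ edges with the largest values of $\one^\top N_k\bar x$ gives finite cost.
\end{proposition}

\begin{proof}
Fix the current state, and put $V=|x|_1$. Let $c_1\ge c_2\ge\cdots$ be the values $\one^\top N_k\bar x$, whose sum is at most $\nu V$. Then
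\[
\sum_{k>\ell}c_k^2\le c_\ell(\nu V-\ell c_\ell)\le\frac{\nu^2V^2}{4\ell}.
\]
Expanding the second-moment equation gives
\[
\E|\Phi_\delta^Fx|_1^2\le\E(\one^\top\Phi_\delta^F\bar x)^2\le\Big(1-2\mu\delta+\frac{\nu^2\delta}{4\ell}+O(\delta^2)\Big)V^2,
\]
uniformly in $x$ and $F$. This is a contraction for small $\delta$. The additive noise contributes a bounded amount to $\|x\|_1$ in each period, so the cost is finite.
\end{proof}

The strongest peaks simulated in \cite{source} come from \eqref{eq:scalar} with $\mu=1$ and $\sigma=10$. Couple $n$ such nodes by the Laplacian of any unweighted graph with degrees at most $49$. Under a static policy the covariance is entrywise nonnegative, and an unprotected node has $\dot P_{ii}\ge(100-2\cdot50)P_{ii}+1=1$. A static policy must therefore protect all $n$ self-loops. By Proposition~\ref{prop:coop}, $13$ movable ones suffice for any $n$, if they are moved often enough.

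\subsection{The Ring Graph}

Gaussian noise on a link does reverse its sign, so the preceding argument does not cover the ring of \cite{source}. We now show that the separation occurs there too, when the drift is given a uniform damping.

\begin{proposition}\label{prop:ring}
Consider the lattice $\mathbb Z$ with $N_0=-L-\mu I$, with $N_k=\sigma(E_{k,k+1}+E_{k+1,k})$, and with Brownian noises. For every $\sigma>0$ there is a nonempty open interval of $\mu>0$ on which $\Lambda(1)<0<\Lambda(2)$.
\end{proposition}

For these $\mu$, parts (i) and (iii) of Theorem~\ref{thm:lattice} both apply. A ring of $n$ nodes has finite cost with a bounded number of movable edges, but needs at least $cn$ fixed ones.

\begin{proof}
We adapt the change of measure in \cite{lacoin}. Let $A$ be the adjacency matrix, so that $N_0=A-(2+\mu)I$. We work with the drift $A$; restoring the damping subtracts $(2+\mu)s$ from $\Lambda(s)$. Put
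\[
G_w=w(A\otimes I+I\otimes A)+\sum_kN_k\otimes N_k,\qquad\beta=\|G_1\|.
\]
For $w\ge0$ this operator on $\ell^2(\mathbb Z^2)$ is symmetric with nonnegative entries, so its norm is the top of its spectrum. Also $\|G_0\|=2\sigma^2$.

The matrices $X_{ij}=r^{|i-j|}$, $0<r<1$, restricted to long segments, have Rayleigh quotients for $G_1$ that tend to $8r/(1+r^2)+2\sigma^2(1-r^2)$. Taking $r$ near $1$ and near $0$ gives $\beta>\max(4,2\sigma^2)$. By convexity of the norm, $\|G_{1-\varepsilon}\|\le\beta-c\varepsilon$ for $0\le\varepsilon\le1$. For a finitely supported $X$ of unit norm, Jensen's inequality gives $e^{T\langle X,G_1X\rangle}\le\langle X,e^{TG_1}X\rangle\le C_X\E Y_T^2$. Thus $\Lambda(2)\ge\beta$.

Let $\mathbb Q$ give each $W_k$ with $|k|\le m$ the drift $-\varepsilon/\sigma$. This lowers the weights of those edges to $1-\varepsilon$. Let $\tilde G$ be the second-moment generator under $\mathbb Q$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
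\[
(\E|\Phi_T(i,0)|)^2\le e^{(2m+1)\varepsilon^2T/\sigma^2}\,\|e^{T\tilde G}E_{00}\|_{\rm F}.
\]
We have $\|\tilde G\|\le\beta$. The difference $\tilde G-G_{1-\varepsilon}$ has norm at most $4$, and acts only on entries $(i,j)$ with $|i|+|j|\ge m$.

Following Davies \cite{davies}, conjugate $G_{1-\varepsilon}$ by the weights $e^{\vartheta(|i|+|j|)}$, $\vartheta>0$. The symmetric part of the result is entrywise at most $\cosh(2\vartheta)G_1$. So the entries of $e^{tG_{1-\varepsilon}}E_{00}$ with $|i|+|j|\ge m$ have total norm at most $e^{-\vartheta m+t\beta\cosh2\vartheta}$. Duhamel's formula gives
\[
\|e^{T\tilde G}E_{00}\|_{\rm F}\le e^{(\beta-c\varepsilon)T}+4Te^{-\vartheta m+T\beta\cosh2\vartheta}.
\]
Choose $m=\lceil T^{2/3}\rceil$, $\varepsilon=\delta T^{-2/3}$ and $\vartheta=\delta T^{-1/3}$, with $0<\delta\le1$. Then
\[
(\E|\Phi_T(i,0)|)^2\le5T\exp\big(\beta T-(c\delta-C\delta^2)T^{1/3}\big).
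\]
For small $\delta$ and large $T$, \eqref{eq:finite} yields $\Lambda(1)<\beta/2$. Every $\mu$ with $\max(2,\Lambda(1))<2+\mu<\beta/2$ has the required property.
\end{proof}

Case (ii) of Theorem~\ref{thm:lattice} also occurs on the ring. Take $N_0=-\mu I$, $N_k=\sigma(E_{k,k+1}-E_{k+1,k})$ and Brownian noises. It\^o's formula gives $|\Phi_ty|=e^{(\sigma^2-\mu)t}|y|$, so $\lambda>0$ when $\sigma^2>\mu$. Here every trajectory grows, and there are no rare peaks to intercept.

\section{Conclusions and Future Works}\label{sec:conclusions}

An infinite $\mathcal H_2$-norm need not make a bilinear network expensive to defend. For bounded networks with uniformly stable nominal dynamics and a uniformly decaying fractional moment, a bounded number of movable edges gives finite variance, and following the largest states is optimal within a constant factor. On nominally stable lattices, the sign of $\lambda$ separates polynomial from superpolynomial cost, and $s^*$ fixes the exponent.

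Several questions remain. The constants in Theorem~\ref{thm:main} are very large, and Proposition~\ref{prop:coop} suggests that much smaller ones should be possible in structured cases. We have not determined the optimal cost when $\lambda=0$. Our optimality results also leave out networks with hubs of unbounded degree, competitors that revise their choice continuously, and defenders that observe only part of the state.

\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm:main}}

The proof uses three lemmas. We now apply Lemma~\ref{lem:local} with $e^{-\theta}=D^{-1/s}/2$, and let $\gamma$ be the corresponding constant. We write $\Phi^F=\Phi_{T_0}^F$, and $\Psi^F$ for the sum of its Volterra terms of order at most $R$.

\begin{lemma}\label{lem:trunc}
For every fixed $F$ and $y$,
\[
\|\Phi^Fy\|_s\le C_se^{\gamma T_0}|y|_s,\qquad\|(\Phi^F-\Psi^F)y\|_s\le C_se^{\gamma T_0}2^{-R}|y|_s.
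\]
The same bounds hold with $2$ in place of $s$.
\end{lemma}

\begin{proof}
Let $y^{(q)}$ be the $q$-th term of $\Phi^Fy$. By Lemma~\ref{lem:local},
\[
\|y_i^{(q)}\|_{L^2}\le e^{\gamma T_0-\theta q}|y_{\Ball(i,q)}|\le e^{\gamma T_0-\theta q}|y_{\Ball(i,q)}|_s.
\]
Each node lies in at most $D^q$ of these balls. Minkowski's inequality in $L^{2/s}$ gives
\[
\|y^{(q)}\|_s^s\le\sum_i\|y_i^{(q)}\|_{L^2}^s\le e^{s(\gamma T_0-\theta q)}D^q|y|_s^s.
\]
Thus $\|y^{(q)}\|_s\le e^{\gamma T_0}2^{-q}|y|_s$. Sum over $q$, using the subadditivity of $\|\cdot\|_s^\kappa$. The Euclidean bounds follow directly from \eqref{eq:term}.
\end{proof}

\begin{lemma}\label{lem:force}
Run two policies for time $T_0$ from the same state $z$, with the same noises. Suppose that, almost surely, they disagree on at most $m$ edges in total. Then the difference $f$ of their final states satisfies
\[
\|f\|_s^2\le C_se^{2\gamma T_0}m^{2\alpha}\big(\|z\|_2^2+b\big).
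\]
The state $\xi$ reached from zero at time $T_0$, under any policy, satisfies $\|\xi\|_s^2\le C_se^{2\gamma T_0}b^{2\alpha+1}$.
\end{lemma}

\begin{proof}
The $q$-th terms of the two solutions differ only within distance $q$ of the endpoints of those $m$ edges. This set is random, but it has at most $2mD^q$ nodes. By \eqref{eq:sparse} and \eqref{eq:term}, their difference $f^{(q)}$ satisfies
\[
\|f^{(q)}\|_s\le2(2mD^q)^\alpha e^{\gamma T_0-\theta q}\big(\|z\|_2^2+b\big)^{1/2}.
\]
Since $D^\alpha e^{-\theta}\le1/2$, we can sum over $q$. The bound on $\xi$ follows in the same way, because its $q$-th term is supported on at most $bD^q$ nodes.
\end{proof}

\begin{lemma}\label{lem:contract}
For every $\eta>0$ there are positive integers $T_0,R,J,h_0$, depending only on $\eta,\Delta,a,s,K,\mu$, with the following property. Let $H$ be any nonempty set of nodes, and let $F$ be the random edge set that Algorithm~\ref{alg} builds around $H$. Then, for deterministic $y$:
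\begin{enumerate}
\item[(a)] if $y$ is supported on $H$, then $\|\Phi^Fy\|_s\le\eta|y|_s$ and $\|\Phi^Fy\|_2\le\eta|y|$;
\item[(b)] if $|y|_s\le\omega$ and $\max_i|y_i|\le h_0^{-1/s}\omega$, then $\|\Phi^Fy\|_s\le\eta\omega$.
\end{enumerate}
The expectations are over both the noise and the radius.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. Choose $T_0$ with $Ke^{-\mu T_0}\le\varepsilon$. Then choose $R$ so that the factors $C_se^{\gamma T_0}2^{-R}$ in Lemma~\ref{lem:trunc} are at most $\varepsilon$.

Let $d_i$ be the distance from node $i$ to $H$. Given $r$, call $i$ \emph{inner} if $d_i\le r-R$, \emph{outer} if $d_i>r+R$, and \emph{mixed} otherwise. By Lemma~\ref{lem:local}, $(\Psi^Fy)_i$ equals $(\Psi^{\Ev}y)_i$ at inner nodes and $(\Psi^\emptyset y)_i$ at outer nodes. Each node is mixed with probability at most $2R/J$.

In case (a), both $\Psi^Fy$ and $\Psi^{\Ev}y$ vanish where $d_i>R$, and all the other nodes are inner. So these two vectors are equal. Hence $\Phi^Fy$ differs from $e^{T_0N_0}y$ by two truncation errors, and (a) holds with $C_s\varepsilon$ in place of $\eta$.

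For (b), put $p=2/s>1$ and
\[
\zeta_i=|(\Psi^Fy)_i|^s,\qquad m_i=|y_{\Ball(i,R)}|_s^s,\qquad C_1=(2e^{\gamma T_0})^s.
\]
Then $\|\Psi^Fy\|_s^s=\|\sum_i\zeta_i\|_{L^p}$. Conditionally on $r$, Lemma~\ref{lem:local} gives $\|\zeta_i\|_{L^p}\le C_1m_i$. The hypotheses on $y$ give
\begin{equation}\label{eq:mass}
\sum_im_i\le D^R\omega^s,\qquad\max_im_i\le D^R\omega^s/h_0.
\end{equation}

We first bound the conditional mean of $\sum_i\zeta_i$. By Assumption~\ref{as:moment}, the outer nodes contribute at most
\[
\E|\Psi^\emptyset y|_s^s\le2\E|\Phi^\emptyset y|_s^s+2\|(\Phi^\emptyset-\Psi^\emptyset)y\|_s^s\le4\varepsilon^s\omega^s.
\]
The inner nodes obey the same bound, with $\Ev$ in place of $\emptyset$. The mixed nodes contribute at most $C_1\sum_im_i\one_{\{i\text{ is mixed}\}}$. Taking the $L^p$ norm over $r$,
\begin{equation}\label{eq:mean}
\Big\|\sum_i\E[\zeta_i\mid r]\Big\|_{L^p}\le\big(8\varepsilon^s+C_1D^R(2R/J)^{1/p}\big)\omega^s.
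\end{equation}

We next bound the fluctuation. Color the nodes greedily with $D^{2R}$ colors, so that nodes of one color are more than $2R$ apart. Given $r$, the variables $\zeta_i$ of one color are independent. Put $p'=\min(p,2)>1$. For independent centered variables $X_i$, the Marcinkiewicz--Zygmund inequality \cite{chow} gives
\[
\Big\|\sum_iX_i\Big\|_{L^p}\le C_s\Big\|\Big(\sum_iX_i^2\Big)^{1/2}\Big\|_{L^p}\le C_s\Big(\sum_i\|X_i\|_{L^p}^{p'}\Big)^{1/p'}.
\]
Apply it to each color, conditionally on $r$, and use \eqref{eq:mass}. We obtain
\begin{equation}\label{eq:fluct}
\Big\|\sum_i\big(\zeta_i-\E[\zeta_i\mid r]\big)\Big\|_{L^p}\le C_sC_1D^{3R}h_0^{-(1-1/p')}\omega^s.
\end{equation}

Choose $J$ and $h_0$ so large that the right sides of \eqref{eq:mean} and \eqref{eq:fluct} sum to at most $10\varepsilon^s\omega^s$. Adding the truncation error gives $\|\Phi^Fy\|_s\le C_s\varepsilon\omega$. Both claims follow if $\varepsilon$ is chosen at the outset so that $C_s\varepsilon\le\eta$.
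\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the parameters of Lemma~\ref{lem:contract} for a number $\eta\le1/3$, to be fixed in terms of $s$ alone. Put $\ell_0=h_0\Delta D^{2R+J}$. For $\ell\ge\ell_0$ we then have $h\ge h_0$ and $c\ell\le h\le\ell$.

We sample at the times $jT_0$, omit the index $j$, and mark the next sample by $+$. All upper limits below are taken as $j\to\infty$. Under $\pi_\ell$,
\[
x^+=\Phi^Fx+\xi,
\]
where $\xi$ is the response to the additive noise of the current period. The radius and the noises of a period are independent of the past, so the lemmas apply conditionally on it.

\emph{Step 1: the cost is controlled by the entries outside $H$.} Split $x=x_H+x_{H^c}$. Lemmas~\ref{lem:contract}(a), \ref{lem:trunc} and~\ref{lem:local} give
\[
\|x^+\|_2^2\le3\eta^2\|x\|_2^2+C\,\E\,\tau_h(x)^2+Cb.
\]
Lemma~\ref{lem:local} also bounds the state between samples. Hence
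\begin{equation}\label{eq:step1}
\rho(\pi_\ell)\le C\big(b+\limsup\E\,\tau_h(x)^2\big).
\end{equation}

\emph{Step 2: comparison with another trajectory.} Let $z$ be any adapted, square-integrable sequence of vectors that starts at zero. Put
\[
u=x-z,\qquad f=\Phi^Fz+\xi-z^+,\qquad\text{so that}\qquad u^+=\Phi^Fu+f.
\]
The set $H$ is chosen from $x$, and need not contain the largest entries of $u$. To handle this, let $Z$ consist of the $\min(h,n)$ nodes with the largest $|z_i|$, and write
\[
u=u_H+y-z_{Z\setminus H},\qquad y=x_{H^c}-z_{(H\cup Z)^c}.
\]

We claim that $y$ satisfies the hypotheses of Lemma~\ref{lem:contract}(b) with
\[
\omega=C_s\big(|u|_s+h^\alpha|z|\big).
\]
If $h\ge n$, then $y=0$. Otherwise, $y=u_{H^c}+z_{Z\setminus H}$ and \eqref{eq:sparse} give $|y|_s\le\omega$. By the choice of $H$ and $Z$,
\[
h^{1/s}\max_{i\notin H}|x_i|\le|x_H|_s=|u_H+z_H|_s\le C_s\big(|u|_s+h^\alpha|z|\big),\qquad h^{1/s}\max_{i\notin Z}|z_i|\le h^\alpha|z|.
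\]
So $\max_i|y_i|\le h^{-1/s}\omega$ when the constant in $\omega$ is large enough. This proves the claim.

Apply Lemma~\ref{lem:contract}(a) to $u_H$, Lemma~\ref{lem:contract}(b) to $y$, and Lemma~\ref{lem:trunc} with \eqref{eq:sparse} to $z_{Z\setminus H}$. This gives
\[
\|u^+\|_s^2\le C_s\eta^2\|u\|_s^2+C\big(h^{2\alpha}\|z\|_2^2+\|f\|_s^2\big).
\]
The constant $C_s$ here does not depend on $T_0,R,J$ or $h_0$. We can therefore fix $\eta$ so that $C_s\eta^2\le1/2$. Then
\[
\limsup\|u\|_s^2\le C\limsup\big(h^{2\alpha}\|z\|_2^2+\|f\|_s^2\big).
\]
By \eqref{eq:sparse}, $\tau_h(x)\le|z|+h^{-\alpha}|u|_s$. Substituting in \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\rho(\pi_\ell)\le C\Big(b+\limsup\|z\|_2^2+\ell^{-2\alpha}\limsup\|f\|_s^2\Big).
\end{equation}

\emph{Step 3: two choices of $z$.} Let $\pi'$ be any policy with budget $\ell'\ge\ell$. Let $z$ be its sampled state, driven by the same noises, with our radii drawn independently. Then $f$ is the difference of two solutions that start the period at $z$. One uses our set $F$, and the other uses the sets chosen by $\pi'$. They disagree on at most $\ell+T_0\ell'$ edges. By Lemma~\ref{lem:force},
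\[
\|f\|_s^2\le C\ell'^{\,2\alpha}\big(\|z\|_2^2+b\big).
\]
Since $\limsup\|z\|_2^2\le\rho(\pi')$, \eqref{eq:step2} and \eqref{eq:floor} give $\rho(\pi_\ell)\le C(\ell'/\ell)^{2\alpha}\rho(\pi')$. Take the infimum over $\pi'$, and recall that $2\alpha=2/s-1$. This proves the last claim of the theorem, and $\ell'=\ell$ gives the first bound in \eqref{eq:main}.

Finally, take $z=0$. Then $f=\xi$, and Lemma~\ref{lem:force} turns \eqref{eq:step2} into $\rho(\pi_\ell)\le Cb\,(1+(b/\ell)^{2\alpha})$. This gives the second bound in \eqref{eq:main}.
\end{proof}

\end{document}
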